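# Simpler approximation schemes for generalized flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleischer and Wayne gave approximation schemes for generalized maximum flow, maximum multicommodity flow and concurrent flow, and for minimum cost versions with nonnegative costs. We give a short, self-contained proof of their $\epsilon^{-2}$ running time bounds, for networks with and without flow-generating cycles. A single packing loop serves all of the problems, and a single Bellman-Ford recurrence supplies both its subroutine and its starting point. The proof uses no flow decomposition theorem, no algorithm for systems with two variables per inequality, no preliminary maximum flows, and no rescaling of demands. It also removes an additive term from the bound for minimum cost concurrent flow.

## 1. Introduction

In a generalized network, $x$ units of flow entering an arc $e$ become $\gamma(e)x$ units at its head, where $\gamma(e)>0$ is the *gain* of the arc. A cycle is *flow-generating* if its gains have product greater than one. We are given $k$ source-sink pairs $(s_j,t_j)$ whose flows share the arc capacities, and we study the following problems.

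**Maximum multicommodity flow:** *Maximize the total amount delivered to the sinks.* The case $k=1$ is **maximum flow**.

**Maximum concurrent flow:** *For demands $d_j>0$, maximize $\lambda$ so that each commodity $j$ delivers $\lambda d_j$ units.*

**Minimum cost versions:** *For nonnegative arc costs, find the cheapest optimal solution of one of these problems.*

**$k$-commodity packing:** *Let $A\ge0$ have $m$ rows and no zero column, let its columns be partitioned into classes $C_1,\dots,C_k$, and let $b,d>0$. Maximize $\lambda$ subject to $Ax\le b$, $x\ge0$, and $\sum_{h\in C_j}x_h\ge\lambda d_j$ for all $j$.*

For $0<\epsilon<1$, a feasible solution is *$\epsilon$-approximate* if its value is at least $1-\epsilon$ times the optimum. In a minimum cost version, it must also cost no more than the cheapest optimal solution.

The network has $n$ nodes and $m\ge2$ arcs. We discard isolated nodes and merge repeated pairs, so $n\le2m$ and $k\le n^2$. Running times count arithmetic operations and comparisons, and $\tilde O$ hides powers of $\log m$. In the minimum cost versions the data are ratios of integers of size at most $M\ge4$, and $J=\log\log M+\log\epsilon^{-1}$. To treat both kinds of network together, put

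$$
\tau=\begin{cases}m+n\log n&\text{if there is no flow-generating cycle,}\\ mn&\text{otherwise.}\end{cases}
$$

### 1.1. Previous work

Oldham [15] applied the packing method of Garg and Könemann [9] to generalized flow. Fleischer and Wayne [7] obtained the faster bounds in Fig. 1. Following Fleischer [6], they replace most shortest path computations by comparisons with a slowly rising threshold.

Their proof has several layers.

- It uses two packing algorithms, one for packing linear programs and one for concurrent problems.
- The second algorithm needs demands of the right scale. This is arranged by estimating $k$ single-commodity optima and then doubling the demands repeatedly.
- With flow-generating cycles, it relies on the structure of optimal generalized flows and on the comparison procedure of Aspvall and Shiloach [1], which builds on Shostak [18].
- The first threshold is an exact generalized shortest path length. The algorithms quoted for that problem [4, 11, 15] use forms of parametric search.

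Later work has revisited individual layers. Restrepo and Williamson [17] find negative-cost generalized augmenting paths directly in $O(mn)$ time. Karczmarz [13] gives a simple randomized algorithm for systems with two variables per inequality. Dadush et al. [5] solve such systems without parametric search, but their $O(m^2n^2)$ time is too large for the present purpose. Holzhauser and Krumke [12] give a general threshold framework, which takes a decomposition theorem and a starting lower bound as ingredients. Müller, Radke and Vygen [14] and Blankenburg [2] study packing over general convex sets, the formulation we use in Sect. 4.

### 1.2. Our contributions

We prove the bounds in the last column of Fig. 1. The algorithms are deterministic, and the bounds include all preprocessing.

| Problem | Fleischer and Wayne [7] | This paper |
|---|---|---|
| Maximum flow, with or without a budget | $O(\epsilon^{-2}m\tau\log m)$, Thms. 2, 4, 7 | same, Thm. 4 |
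| Maximum multicommodity flow | $O(\epsilon^{-2}m\tau\log m)$, Thms. 10, 11 | same, Thm. 4 |
| Maximum concurrent flow | $\tilde O(\epsilon^{-2}(k+m)\tau)$, Thms. 13, 14 | same, Thm. 3 |
| Minimum cost maximum flow | $\tilde O(\epsilon^{-2}m\tau J)$, Thms. 6, 8 | same, Thm. 5 |
| Minimum cost concurrent flow | $\tilde O(km\tau+\epsilon^{-2}(k+m)\tau J)$, Thms. 15, 16 | $\tilde O(\epsilon^{-2}(k+m)\tau J)$, Thm. 5 |
| $k$-commodity packing | $\tilde O(\epsilon^{-2}(k+m)S)$ given the single-commodity optima, Thm. 12 | same without that input, Thm. 2 |

**Fig. 1.** Running times. Here $S$ is the time to find and write down a cheapest column of a given class.

Three observations make the proof short.

1. *The scale of the demands need not be searched for.* Each phase routes an amount equal to the value achieved so far, plus a small seed. This amount grows geometrically, and feasibility keeps it below twice the optimum (Sect. 4).
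2. *For positive lengths, plain Bellman-Ford is the comparison procedure.* It returns either a cheap flow of a simple shape or a lower bound valid for all flows. Hence no decomposition theorem is needed (Lemma 2).
3. *A crude first threshold suffices.* The same recurrence finds one, if we try each arc as the bottleneck of a flow-generating cycle (Lemma 3).

The weight update and the phase-by-phase potential argument are from [9], the thresholds are from [6], and the budget search follows [7, 10]. Lemma 2 is a one-sided, positive-length case of the procedures in [1, 17], for which we give a direct proof. Lemma 3 extends the maximum capacity path estimate of [7, 21] to flow-generating cycles. To our knowledge, this extension and the rule in item 1 are new. The only outside facts we use are Fibonacci heaps and elementary linear programming.

The paper [7] also sketches how to recover an earlier maximum flow bound, proportional to $\log\epsilon^{-1}$, due to Radzik [16] and to Tardos and Wayne [19]. We do not reprove that earlier bound. The sketch calls the maximum flow scheme as a subroutine, and Theorem 4 can take its place.

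## 2. Preliminaries

### 2.1. Generalized networks

The digraph $G=(V,E)$ has capacities $u>0$, gains $\gamma>0$ and costs $c\ge0$, common to all commodities. The *excess* of $g\in\mathbf R_{\ge0}^E$ at a node $v$ is

$$
\mathrm{ex}_g(v)=\sum_{e\text{ into }v}\gamma(e)g(e)-\sum_{e\text{ out of }v}g(e).
$$

Let $s\ne t$. We call $g$ an *$s$-preflow* if its excess is nonnegative at every node other than $s$. It is an *$s$-$t$ flow* if, in addition, its excess is zero outside $\{s,t\}$. Its *value* is $\mathrm{ex}_g(t)$. As in [7], flow may originate at $s$ or on flow-generating cycles.

Given lengths $l>0$, the *length* of $g$ is $l\cdot g$. Let $\mathrm{dist}_l(s,t)$ be the least length of an $s$-$t$ flow of value one, or $\infty$ if there is none.

Walks may be empty and may repeat arcs. If one unit is sent along a walk $W$, we write $\gamma(W)$ for the amount that arrives and $l(W)$ for the length incurred. A *route* is an $s$-$t$ flow of one of two kinds:

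- flow sent along a walk $W$ from $s$ to $t$;
- flow sent around a closed walk $C$ with $\gamma(C)>1$, with the surplus sent along a walk $W$ from the start of $C$ to $t$.

In both cases we require at most $n$ arc traversals in total.

### 2.2. Sweeps

Give each node a label $p_0(v)\in[0,\infty]$. Give each arc a nondecreasing map $\phi_e$ on $[0,\infty]$, computable in constant time, with $0\le\phi_e(x)\le\gamma(e)x$. Define

$$
p_r(w)=\max\Big\{p_{r-1}(w),\ \max_{e=(v,w)}\phi_e\big(p_{r-1}(v)\big)\Big\}.\tag{1}
$$

The *yield* of a walk is obtained by applying the maps of its arcs, in order, to the initial label of its first node. By induction, $p_r(w)$ is the largest yield of a walk with at most $r$ arcs that ends at $w$. A *sweep* computes $p_{n-1}$ and $p_n$, with pointers from which best walks can be read off.

Without flow-generating cycles, Dijkstra's method applies. This is standard [3, 20], and we include the proof for completeness.

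**Lemma 1.** *After $O(mn)$ preprocessing, a sweep in $G$, or in $G$ with its arcs reversed, takes $O(\tau)$ time.*

*Proof.* Evaluating (1) takes $O(mn)$ time. Suppose that there is no flow-generating cycle. Reversing the arcs while keeping their gains preserves this property, so it suffices to treat $G$. Deleting a closed subwalk cannot lower a yield, so $p_{n-1}=p_n$ is the best yield over all walks.

Use (1) once to compute the largest gain $\mu(v)\ge1$ of a walk ending at $v$. For $e=(v,w)$ we have $\gamma(e)\mu(v)\le\mu(w)$, so yield divided by $\mu$ never increases along a walk.

Now repeatedly select the unselected node $w$ with the largest key $p(w)/\mu(w)$, and update the labels of its out-neighbors. When $w$ is about to be selected, any walk to $w$ has a first unselected node $v$. By induction, its yield at $v$ is at most $p(v)$. Its yield at $w$ is therefore at most $\mu(w)p(v)/\mu(v)\le p(w)$, so $p(w)$ is correct. A Fibonacci heap performs the $n$ insertions, $n$ extractions and at most $m$ key increases in $O(m+n\log n)$ time [8]. □

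## 3. Generalized shortest paths

We never compute $\mathrm{dist}_l$ exactly. We only compare it with a threshold, and estimate it once within a factor of $4n$. Fix lengths $l>0$.

### 3.1. Comparing with a threshold

**Lemma 2.** *Given $t$ and $L>0$, one sweep provides, for every $s\ne t$, one of the following:*

*(i) an $s$-$t$ route of value one and length less than $L$, which can be read off in $O(n)$ time;*

*(ii) a guarantee that $l\cdot g\ge L\,\mathrm{ex}_g(t)$ for every $s$-preflow $g$, and hence that $\mathrm{dist}_l(s,t)\ge L$.*

*Proof.* Suppose that flow sells at price $L$ at $t$. The *profit* of a walk $W$ ending at $t$ is $\pi(W)=L\gamma(W)-l(W)$. Concatenation satisfies

$$
\pi(UW)=\gamma(U)\pi(W)-l(U).\tag{2}
$$

Sweep the reversed graph with $\phi_e(x)=\max\{0,\gamma(e)x-l(e)\}$, starting from label $L$ at $t$ and zero elsewhere. By (2), $p_r(v)$ is the largest profit of a $v$-$t$ walk with at most $r$ arcs, or zero if none has positive profit.

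*Case 1: $p_n(s)>0$.* Some $s$-$t$ walk $W$ with at most $n$ arcs has $l(W)<L\gamma(W)$. Sending $1/\gamma(W)$ units along it gives (i).

*Case 2: $p_n(v)>p_{n-1}(v)$ for some $v$.* A best walk from $v$ has exactly $n$ arcs, so it repeats a node. Write it as $UCW$, with $C$ closed and nonempty. Its profit exceeds both $0$ and $\pi(UW)$. By (2), these two facts give

$$
\pi(W)>0\qquad\text{and}\qquad(\gamma(C)-1)\,\pi(W)>l(C).
$$

Thus $\gamma(C)>1$. Send $1/(\gamma(C)-1)$ units around $C$, and send the one unit of surplus along $W$. This route has value $\gamma(W)$ and length

$$
\frac{l(C)}{\gamma(C)-1}+l(W)<\pi(W)+l(W)=L\gamma(W).
$$

Dividing it by $\gamma(W)$ gives (i).

*Case 3: otherwise.* The labels $p=p_n=p_{n-1}$ satisfy $p\ge0$, $p(s)=0$ and $p(t)\ge L$. Also $l(e)\ge\gamma(e)p(w)-p(v)$ for every arc $e=(v,w)$. Multiplying by $g(e)$ and summing gives

$$
l\cdot g\ge\sum_v p(v)\,\mathrm{ex}_g(v)\ge L\,\mathrm{ex}_g(t),
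$$

which is (ii). □

### 3.2. A starting estimate

For the estimate, we treat $1/l(e)$ as a capacity and sweep $G$ with

$$
\phi_e(x)=\gamma(e)\min\{x,1/l(e)\}.
$$

These maps describe *carrying* flow along a walk: before each arc $e$, whatever exceeds $1/l(e)$ is left behind. Each arc traversal then has length at most one. There are two stages.

1. For each arc $e$, with tail $v$, sweep from label $1/(2l(e))$ at $v$ and zero elsewhere. Record the surplus $p_n(v)-1/(2l(e))$. Let $\psi(v)$ be the largest surplus recorded at $v$, or zero if no arc leaves $v$.
2. For each node $s$, sweep from label $\infty$ at $s$ and labels $\psi$ elsewhere. Put $z(s,t)=p_n(t)$ for all $t\ne s$.

**Lemma 3.** *These $m+n$ sweeps give, for all $s\ne t$ and with $1/0=\infty$,*

$$
\frac1{2z(s,t)}\le\mathrm{dist}_l(s,t)\le\frac{2n}{z(s,t)}.
$$

*Proof.* Write $z=z(s,t)$. For the upper bound, assume $z>0$. A walk carries $z$ units to $t$, either from $s$ or from a node $v$ whose supply $\psi(v)$ is the surplus of a closed walk. Each walk has at most $n$ arcs. Together they form an $s$-preflow of length at most $2n$ with excess at least $z$ at $t$. For every $L>2n/z$ this rules out (ii) in Lemma 2, so $\mathrm{dist}_l(s,t)<L$.

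For the lower bound, it suffices to show that $z\ge1/(2L)$ whenever $L>\mathrm{dist}_l(s,t)$. For such $L$, Lemma 2 returns a route. Divide it by $L$. It now has value $1/L$ and length less than one, so no traversal of an arc $e$ takes more than $1/l(e)$ units. If the route is a walk from $s$, then $z\ge1/L$.

Otherwise it consists of a closed walk $C=e_1\cdots e_q$ of gain $\Gamma>1$ and a walk $W$, which receives some amount $\beta$. Let $x_i$ be the amount entering $e_i$. Scale the $x_i$ up by a common factor until $x_h=1/l(e_h)$ first holds for some $h$. Then $(\Gamma-1)x_1\ge\beta$. Let $v$ be the tail of $e_h$, and put $\theta=1-1/\Gamma$, so that $1+\theta\le\min\{\Gamma,2\}$.

Carry $x_h/2$ units from $v$ once around $C$. They reach the start of $C$ as $\Gamma x_1/2\ge(1+\theta)x_1/2$ units. Since $(1+\theta)x_i/2$ units fit on each $e_i$, at least $(1+\theta)x_h/2$ units return to $v$. Hence $\psi(v)\ge\theta x_h/2$.

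Carrying $\theta x_h/2$ units along $e_h\cdots e_q$ brings $\theta\Gamma x_1/2=(\Gamma-1)x_1/2\ge\beta/2$ units to the start of $W$. Continuing along $W$ brings at least $1/(2L)$ units to $t$. This walk has at most $n$ arcs, so $z\ge1/(2L)$. □

## 4. The $k$-commodity packing problem

Let $X_1,\dots,X_k\subseteq\mathbf R_{\ge0}^m$ be nonempty polyhedra. A point of $X_j$ lists the loads that one way of meeting demand $j$ puts on $m$ resources of capacity one. We wish to approximate

$$
\lambda^*=\sup\{\lambda:\ \lambda(a^1+\dots+a^k)\le\mathbf 1\text{ for some }a^j\in X_j\}.
$$

For weights $y>0$, let $\alpha_j(y)=\min_{a\in X_j}y\cdot a$ and $D(y)=\sum_iy_i$. Taking the inner product of the constraint with $y$ gives

$$
\lambda^*\sum_j\alpha_j(y)\le D(y).\tag{3}
$$

We assume access to the following.

- A procedure $\mathrm{Test}(j,y,L)$ that either *succeeds*, returning $a\in X_j$ with $y\cdot a<L$, or *fails*, in which case $\alpha_j(y)\ge L$.
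- Starting thresholds $L_j>0$ and a number $\rho$ with $L_j\le\alpha_j(\mathbf 1)\le\rho L_j$ for all $j$.

### 4.1. The algorithm

Using the starting thresholds, set

$$
\eta=\epsilon/7,\qquad T=\lceil\eta^{-2}\ln(3m)\rceil,\qquad\lambda_0=\frac1{\rho\sum_jL_j}.
$$

Points attaining the minima $\alpha_j(\mathbf 1)$ have a sum whose coordinates are at most $1/\lambda_0$. Together with (3) for $y=\mathbf 1$, this shows that

$$
\lambda_0\le\lambda^*\le m\rho\lambda_0.\tag{4}
$$

The algorithm appears in Fig. 2. It maintains weights $y$, loads $\omega$, and the value $\lambda$ achieved so far.

```
y ← 1,  ω ← 0,  λ ← 0
repeat                                            /* a phase */
    σ ← λ + λ_0
    for j = 1 to k
        r ← σ
        while r > 0
            if max_i ω_i > T − 1, stop
            if Test(j, y, (1+η)L_j) returns a     /* a step */
                δ ← min{ r, 1 / max_i a_i }
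                r ← r − δ,   ω ← ω + δa
                y_i ← y_i (1 + ηδa_i) for all i
            else L_j ← (1+η)L_j
    λ ← λ + σ/T
```

**Fig. 2.** The packing algorithm. Its output is $\lambda$ and the points $a$ used in completed phases, each with coefficient $\delta/T$.

### 4.2. Approximation guarantee

**Lemma 4.** *Throughout the algorithm:*

*(a) $L_j\le\alpha_j(y)$ for all $j$;*

*(b) $\omega_i\le T$ and $(1+\eta)^{\omega_i}\le y_i\le e^{\eta\omega_i}$ for all $i$;*

*(c) the completed phases give a feasible solution of value $\lambda$, and $\sigma\le2\lambda^*$.*

*Proof.* Weights never decrease, and a threshold rises only when a failed test justifies it. This gives (a).

A step starts with $\omega_i\le T-1$ and adds $\delta a_i\in[0,1]$. Since $(1+\eta)^x\le1+\eta x\le e^{\eta x}$ on $[0,1]$, we get (b).

For each $j$, the coefficients $\delta/T$ from completed phases sum to $\lambda$. By convexity, the corresponding combination of points lies in $\lambda X_j$. These $k$ combinations sum to at most $\omega/T\le\mathbf 1$. Thus $\lambda\le\lambda^*$, and (4) gives $\sigma\le2\lambda^*$. □

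**Lemma 5.** *When the algorithm stops, $\lambda\ge(1-\epsilon)\lambda^*$.*

*Proof.* Consider a phase, possibly the unfinished last one, that takes the weights from $y$ to $y'$. By Lemma 4(a), a step for commodity $j$ raises $D$ by at most $\eta(1+\eta)\delta\,\alpha_j(y')$. The amounts $\delta$ for each commodity total at most $\sigma$. So (3) and Lemma 4(c) give

$$
D(y')-D(y)\le\xi D(y'),\qquad\text{where }\ \xi=\eta(1+\eta)\frac{\sigma}{\lambda^*}\le3\eta.
$$

Since $(1+\eta)(1-4\eta)\le1-3\eta$, it follows that

$$
\ln\frac{D(y')}{D(y)}\le\frac{\xi}{1-\xi}\le\frac{\eta}{1-4\eta}\cdot\frac{\sigma}{\lambda^*}.
$$

We sum this over all phases. The values of $\sigma$ total at most $T\lambda+2\lambda^*$. Initially $\ln D=\ln m\le\eta^2T$. At the end some load exceeds $T-1$, so Lemma 4(b) gives $\ln D\ge(T-1)\ln(1+\eta)\ge\eta(1-\eta)(T-1)$. After dividing by $\eta$, we obtain

$$
(1-2\eta)T-1\le\frac{T\lambda/\lambda^*+2}{1-4\eta}.
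$$

Therefore $\lambda/\lambda^*\ge1-6\eta-3/T\ge1-7\eta$. □

### 4.3. Complexity

**Lemma 6.** *There are $O(T(m+k\log(m\rho)))$ successful tests, and $O(T+\eta^{-1}\log\rho)$ failed tests for each $j$.*

*Proof.* Each completed phase multiplies $\sigma$ by $1+1/T$. Since $\sigma$ starts at $\lambda_0$ and never exceeds $2\lambda^*\le2m\rho\lambda_0$, there are $O(T\log(m\rho))$ phases.

A step either sets $r$ to zero or adds one to some load. The former happens at most $k$ times per phase, and the latter at most $mT$ times in all.

By Lemma 4, $L_j\le\alpha_j(y)\le e^{\eta T}\alpha_j(\mathbf 1)$. So $L_j$ grows by a total factor of at most $\rho e^{\eta T}$, while each failure multiplies it by $1+\eta$. □

Outside the tests, a step takes time proportional to the number of nonzero entries of $a$. Lemmas 4–6 give the following result.

**Theorem 1.** *Given the procedure Test and starting thresholds accurate to a factor $\rho$, the algorithm finds an $\epsilon$-approximate solution with $O(\epsilon^{-2}(m+k\log(m\rho))\log m)$ tests.*

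For the matrix problem of Sect. 1, let $X_j$ be the convex hull of the vectors $(d_jA_{ih}/b_i)_{i\le m}$ with $h\in C_j$. Finding a cheapest column of $C_j$ under row weights $y_i/b_i$ implements the test. It also computes $\alpha_j(\mathbf 1)>0$ exactly, so we can take $\rho=1$.

**Theorem 2.** *Suppose that, for any positive row weights, a cheapest column of a given class can be found and written down in time $S$. Then an $\epsilon$-approximate $k$-commodity packing can be found in $O(\epsilon^{-2}(m+k\log m)S\log m)$ time.*

*Remark.* The analysis allows any seed $0<\lambda_0\le\lambda^*$, and gives $O(T\log(2\lambda^*/\lambda_0))$ phases. When $\rho$ is polynomial in $m$, taking the seed from a first run with $\epsilon=1/2$ gives $O(\epsilon^{-2}(m+k)\log m+k\log^2m)$ tests in total. The bounds in Fig. 1 do not need this refinement.

## 5. Generalized concurrent flow

In this section and the next, we allow an optional budget $B$ on the total cost. A budget of zero is enforced by deleting the arcs of positive cost, so assume $B>0$.

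There is one resource for each arc, and one more, indexed $0$, for the budget. The *load vector* of a flow $g$ has entries $g(e)/u(e)$ and $c\cdot g/B$. Its inner product with $y$ is the length of $g$ under

$$
l_y(e)=\frac{y_e}{u(e)}+\frac{y_0\,c(e)}{B}>0.
$$

Without a budget, omit resource $0$ and the second term. Apply Lemma 3 once, with $y=\mathbf 1$, and write $z_j=z(s_j,t_j)$.

For concurrent flow, the optimum is zero if some $z_j=0$. Otherwise, let $X_j$ consist of the load vectors of all $s_j$-$t_j$ flows of value $d_j$. The packing problem is then exactly the concurrent flow problem, and

$$
\alpha_j(y)=d_j\,\mathrm{dist}_{l_y}(s_j,t_j).
$$

By Lemma 3, the thresholds $L_j=d_j/(2z_j)$ are valid with $\rho=4n$. Lemma 2, with threshold $L/d_j$, implements $\mathrm{Test}(j,y,L)$ in one sweep. We store the route behind each returned point, so the output is a list of routes with coefficients. Theorem 1 and Lemma 1 now give the bound.

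**Theorem 3.** *An $\epsilon$-approximate generalized maximum concurrent flow, with or without a budget on nonnegative costs, can be found in $O(\epsilon^{-2}(m+k\log m)\,\tau\log m)$ time.*

## 6. Generalized maximum multicommodity flow

Here we run the packing algorithm with a single set. If all $z_j$ are zero, so is the optimum. Otherwise, let $X_1$ consist of the load vectors of sums $g_1+\dots+g_k$, where $g_j$ is an $s_j$-$t_j$ flow and the values total one. Then $\lambda^*$ is the maximum total flow, and

$$
\alpha_1(y)=\min_j\mathrm{dist}_{l_y}(s_j,t_j).
$$

We may therefore start from $L_1=1/(2\max_jz_j)$, with $\rho=4n$.

To perform a test, apply Lemma 2 to the sinks in turn until some pair yields a route. One sweep handles all pairs with the same sink. If all of those pairs give outcome (ii), skip that sink until the threshold changes, as in [6]. This is valid because lengths never decrease. The test fails when no sink remains.

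Thus we use one sweep per successful test, and at most $n$ further sweeps per value of the threshold. By Lemma 6, there are $O(mT)$ successful tests and $O(T)$ threshold values. Including Lemma 3, the total is $O(mT)$ sweeps.

**Theorem 4.** *An $\epsilon$-approximate generalized maximum multicommodity flow, with or without a budget on nonnegative costs, can be found in $O(\epsilon^{-2}m\tau\log m)$ time. This includes generalized maximum flow.*

## 7. Generalized minimum cost flow

Consider the problem of either Sect. 5 or Sect. 6. Let $\lambda^*$ be its optimum value without a budget, and let $B^*$ be the least cost of a solution of that value. We search for a budget on a geometric grid, whose range is given by the next lemma.

**Lemma 7.** *Let $N=km+1$ and $H=M^{4N^2}$. If $B^*>0$, then $1/H<B^*\le H$.*

*Proof.* The capacities give $B^*\le mM^2\le H$. The feasible solutions form a polytope in at most $N$ variables, namely the arc flows of each commodity and, for concurrent flow, $\lambda$. The optimal solutions form a face, so $B^*$ is attained at a vertex.

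Clearing denominators in each constraint leaves integers of absolute value at most $M^{N+1}$. Every subdeterminant is then at most $(NM^{N+1})^N\le M^{3N^2}$ in absolute value. By Cramer's rule, a positive coordinate of a vertex is at least $M^{-3N^2}$. A positive arc cost is at least $1/M$, so $B^*\ge M^{-3N^2-1}>1/H$. □

**Theorem 5.** *For nonnegative costs, an $\epsilon$-approximate generalized minimum cost maximum flow, with one or several commodities, can be found in $\tilde O(\epsilon^{-2}m\tau J)$ time. An $\epsilon$-approximate generalized minimum cost concurrent flow can be found in $\tilde O(\epsilon^{-2}(k+m)\tau J)$ time.*

*Proof.* Every run below uses Theorem 3 or 4 with accuracy $\epsilon'=\epsilon/3$. A run without a budget gives a value $\lambda_1$ with $(1-\epsilon')\lambda^*\le\lambda_1\le\lambda^*$. Call a budget *accepted* if the run with that budget returns value at least $(1-\epsilon')\lambda_1$. Every budget $B\ge B^*$ is accepted.

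If the budget zero is accepted, return its flow. Otherwise $B^*>0$. Put $B_i=(1+\epsilon')^i/H$, and let $I$ be the first power of two with $B_I\ge H$. By Lemma 7, $B_0<B^*$ and $B_I$ is accepted.

Bisect on the index, keeping $i<i'$ such that $B_i<B^*$ and $B_{i'}$ is accepted. A rejected budget is less than $B^*$, so this invariant is maintained even if acceptance is not monotone in $B$. When $i'=i+1$, divide the flow for $B_{i'}$ by $1+\epsilon'$. The result costs at most $B_i<B^*$, and its value is at least

$$
\frac{(1-\epsilon')^2}{1+\epsilon'}\,\lambda^*\ge(1-\epsilon)\lambda^*.
$$

Since $I=O(\epsilon^{-1}N^2\log M)$, there are $O(\log I)=O(J+\log m)$ runs. Repeated squaring computes $H$ and the required grid points with $O(J+\log m)$ further operations. □
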